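# The long-run behaviour of Jäger's learning algorithm without a regularity assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies Jäger's on-line algorithm for maximum entropy grammars. Fischer (2005) proved convergence to stochastic equilibrium for regular data, that is, for data which admit an optimal ranking of constraints. His result also requires irreducibility, second moment bounds and, for unbounded constraints, a small gain parameter.

We keep his framework of countably many inputs, finite candidate sets and integer violation counts. Our only hypothesis is that the spread of the violation counts has finite mean. For every constant gain we show that the law of the ranking approaches, in total variation, a mixture of equilibria of a reduced algorithm. The learned grammars converge in distribution if and only if an explicit process with finitely many values does.

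This criterion can fail. In an example with two inputs and two constraints, the grammars do not converge in distribution for any constant gain and any deterministic initial ranking. Drawing each gain uniformly from an interval $(0,2\eta)$ restores convergence for all data satisfying the moment hypothesis. We also treat small and decreasing gains.

## Introduction

A maximum entropy grammar (Goldwater and Johnson, 2003) assigns to each input a Gibbs distribution over its output candidates. The parameter of these distributions is a vector of constraint ranks. The learner proposed by Jäger (2003) observes an input output pair and generates an output of its own for the same input. It then adds to its ranking a multiple of the difference between the two violation vectors. The multiplier is called the gain.

The central result of Fischer (2005, proposition 2.3) is that, for constant gain, the ranking converges in total variation to a stationary distribution. The hypotheses are regularity of the data, irreducibility and aperiodicity, and two second moment conditions. Unless the constraints are bounded, the gain must also lie below a threshold.

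Regularity is the most restrictive of these hypotheses. It fails as soon as some constraint is violated by a candidate but by no attested form. Thus it excludes a language which has free variation in one place and an inviolable constraint in another. Fischer (2005, section 2.2) suggests that one should then study the induced grammars instead of the rankings, and leaves this open.

The later results on stochastic gradient descent that are known to us fall into two groups. Invariant distributions for constant gain have been obtained under strong convexity (Dieuleveut et al., 2020; Merad and Gaïffas, 2023), under dissipativity (Yu et al., 2021), and for flat minima (Zhang et al., 2026). All of these settings have a minimizer. The second group concerns separable data with a positive margin, where there is no variation at all (Nacson et al., 2019; Emmanouilidis et al., 2026; for Harmonic Grammar, Boersma and Pater, 2016). The mixed case was analysed by Ji and Telgarsky (2018), for deterministic gradient descent on a finite sample with restricted step sizes.

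We treat the mixed case for Jäger's stochastic algorithm. The gain is arbitrary, the set of inputs may be infinite, and no margin is required. Candidate sets are finite, and we assume one first moment condition, which is implicit in Fischer's argument and cannot be dropped. The main result is theorem 2.1. It describes the asymptotic law of the ranking and gives a necessary and sufficient condition for convergence of the grammars. For regular data it yields Fischer's conclusion without his other hypotheses.

Chapter 1 introduces the algorithm and the reduced generator. Chapter 2 contains the convergence theorems and the counterexample, and chapter 3 interprets them. Appendix A proves the deterministic fact about perturbed gradient flows on which the analysis rests.

# Chapter 1. Maximum entropy grammars and learning

Section 1.1 fixes the notation and the standing hypothesis. Section 1.2 identifies the grammar which the learner should find when no optimal ranking exists.

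## 1.1 Jäger's algorithm and its potential

Let $I$ be a countable set of inputs. Each $i\in I$ has a finite non-empty set $O_i$ of candidates. The generator is $G:=\{(i,o)\mid o\in O_i\}$, and $c\colon G\to\mathbb N_0^N$ counts constraint violations. Let $p_{emp}$ be a probability distribution on $G$ whose input marginal $\tilde p$ is strictly positive. A pair is *attested* if $p_{emp}(i,o)>0$. Set
$$D(i):=\max\Big\{1,\ \max_{o,o'\in O_i}\|c(i,o)-c(i,o')\|\Big\}.$$
Except in example 1, we assume throughout that
$$B:=\sum_{i\in I}\tilde p(i)D(i)<\infty. \tag{H}$$

A *grammar* is a family $p=(p(.|i))_{i\in I}$ of distributions on the candidate sets. The grammars form a compact space under the metric $d(p,p'):=\sum_i\tilde p(i)\sum_o|p(o|i)-p'(o|i)|$. A ranking $r\in\mathbb R^N$ defines the grammar $p_r(o|i)\propto\exp(-\langle r,c(i,o)\rangle)$.

Let $(X_n^{in},X_n^{out})$ be i.i.d. observations with law $p_{emp}$. Given the past and the current observation, the learner draws $H_n$ from $p_{R_n}(.|X_n^{in})$ and sets
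$$R_{n+1}:=R_n+\eta_nZ_n,\qquad Z_n:=c(X_n^{in},H_n)-c(X_n^{in},X_n^{out}). \tag{1.1}$$
The initial ranking $R_0=r_0$ is deterministic and arbitrary. For $\eta>0$ we speak of *constant gain* if $\eta_n\equiv\eta$. We speak of *random gain* if each $\eta_n$ is uniform on $(0,2\eta)$ and independent of the past and of $(X_n^{in},X_n^{out},H_n)$. The variables $D_n:=D(X_n^{in})$ are i.i.d. with mean $B$, and $\|Z_n\|\le D_n$.

For attested $(i,o)$ and $\tilde o\in O_i$, call $z(i,o,\tilde o):=c(i,\tilde o)-c(i,o)$ an *update*. The mean update under a grammar $p$ is
$$g(p):=\sum_{(i,o)}p_{emp}(i,o)\sum_{\tilde o\in O_i}p(\tilde o|i)\,z(i,o,\tilde o).$$
By (H), $g$ is continuous. The equation $g(p)=0$ says that $p$ reproduces the empirical mean numbers of violations.

Define the potential
$$f(r):=\sum_{(i,o)}p_{emp}(i,o)\,\ln\Big(\frac1{\#O_i}\sum_{\tilde o\in O_i}e^{-\langle r,z(i,o,\tilde o)\rangle}\Big). \tag{1.2}$$
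Each logarithm is convex in $r$, vanishes at zero and is at least $-\ln\#O_i$. Its gradient and Hessian have norms at most $D(i)$ and $D(i)^2$. By dominated convergence, $f$ is convex with uniformly continuous gradient, and
$$-\nabla f(r)=g(p_r),\qquad\|\nabla f\|\le B,\qquad\liminf_{\|r\|\to\infty}\frac{f(r)}{\|r\|}\ge0. \tag{1.3}$$

Fischer's dual function $f_{pot}$ is (1.2) without the factors $1/\#O_i$. His proof uses it as a real-valued function on $\mathbb R^N$. This already implies (H), because for the basis vectors $e_j$ we have
$$f_{pot}(e_j)+f_{pot}(-e_j)\ge\sum_i\tilde p(i)\big(\max_oc_j(i,o)-\min_oc_j(i,o)\big).$$

## 1.2 The reduced generator

The following construction is the familiar passage to a face of an exponential family (Barndorff-Nielsen, 1978). Compare also the decomposition in Ji and Telgarsky (2018).

Let $A$ be the set of updates, and $K$ the cone of their finite non-negative combinations. Let $L:=K\cap(-K)$, and let $\Pi$ be the orthogonal projection onto this subspace. Choosing an attested output $o$ for $i$, set
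$$O_i^*:=\{\tilde o\in O_i\mid z(i,o,\tilde o)\in L\},\qquad G^*:=\{(i,\tilde o)\mid\tilde o\in O_i^*\}.$$
The violation vectors of two attested outputs differ by an element of $A\cap(-A)$. Hence $O_i^*$ does not depend on $o$ and contains all attested outputs.

We call the data *regular* if $G^*=G$, that is, if $K=L$. This is the condition $V_c=W_c$ which Fischer (2005, section 2.2) derives from his regularity hypothesis.

Define $p_r^*$ and $f_*$ like $p_r$ and $f$, with $O_i^*$ in place of $O_i$. Both depend on $r$ only through $\Pi r$. We measure the use of discarded candidates by the continuous function
$$\operatorname{err}(p):=\sum_i\tilde p(i)D(i)\,p(O_i\setminus O_i^*|i),\qquad\operatorname{err}(r):=\operatorname{err}(p_r).$$
Since $\sum_o|p_r(o|i)-p_r^*(o|i)|=2p_r(O_i\setminus O_i^*|i)$, we have
$$d(p_r,p_r^*)\le2\operatorname{err}(r),\qquad\|\nabla f(r)-\nabla f_*(r)\|\le2\operatorname{err}(r). \tag{1.4}$$

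**Lemma 1.1.**

(i) *The set $A\cap L$ positively spans $L$. Its finite sums form a lattice $\Lambda$ of full rank in $L$. The group $\Lambda'$ generated by $\Pi A$ is a lattice containing $\Lambda$ with finite index $m$.*

(ii) *If $g(p)=0$, then $\operatorname{err}(p)=0$.*

(iii) *The function $f_*$ has a unique minimizer $\hat r$ on $L$. Among the grammars with $g(p)=0$, the grammar $\hat p:=p^*_{\hat r}$ is the unique one of maximal conditional entropy.*

If entropies are infinite, they are compared in (iii) by summing their differences input by input.

*Proof.* (i) If $z,z'\in K$ and $z+z'\in L$, then $-z=z'-(z+z')\in K$, so $z\in L$. A positive combination of updates which lies in $L$ therefore involves only updates in $L$. This proves the first assertion.

For $z\in A\cap L$, write $-z$ as a non-negative combination of elements of $A\cap L$. All these vectors are integral, so the coefficients can be taken rational. Thus $-qz\in\Lambda$ for some $q\in\mathbb N$, and $-z=(q-1)z-qz\in\Lambda$. Hence $\Lambda$ is a subgroup of $\mathbb Z^N$ spanning $L$. Finally, $\Pi$ is a rational matrix, so $\Lambda'$ is discrete.

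(ii) Let $S$ be the support of the law of the update under $p$. Suppose the cone generated by $S$ is not all of $\operatorname{span}S$. Then some non-zero $u\in\operatorname{span}S$ satisfies $\langle u,z\rangle\ge0$ on $S$. As the mean update is zero, $u\perp S$, which is impossible. So $\operatorname{span}S\subseteq K$, and $S\subseteq L$.

(iii) For a unit vector $u\in L$, part (i) gives
$$\chi(u):=\sum_{(i,o)}p_{emp}(i,o)\min_{\tilde o\in O_i^*}\langle u,z(i,o,\tilde o)\rangle<0, \tag{1.5}$$
since no term is positive and at least one is negative. In particular, $\langle u,c(i,.)\rangle$ is non-constant on some $O_i^*$, so $f_*$ is strictly convex on $L$. Moreover, $f_*(tu)/t\to-\chi(u)>0$ as $t\to\infty$. Hence $\hat r$ exists and is unique, and $g(\hat p)=-\nabla f_*(\hat r)=0$.

If $g(p)=0$, then $p$ is carried by $G^*$. The entropy of $\hat p(.|i)$ minus that of $p(.|i)$ equals the Kullback-Leibler divergence of $p(.|i)$ from $\hat p(.|i)$ plus $\sum_o(\hat p-p)(o|i)\langle\hat r,c(i,o)\rangle$. The $\tilde p$-average of the last term is $\langle\hat r,g(\hat p)-g(p)\rangle=0$. □

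By convexity, for each $\varepsilon>0$ there is $\kappa_\varepsilon>0$ such that
$$\langle\nabla f_*(r),r-\hat r\rangle\ge f_*(r)-f_*(\hat r)\ge\kappa_\varepsilon\|r-\hat r\|\qquad\text{for }r\in L,\ \|r-\hat r\|\ge\varepsilon. \tag{1.6}$$

# Chapter 2. Convergence of the learning algorithm

The *reduced algorithm* is (1.1) with $p_r^*$ in place of $p_r$. Section 2.1 shows that it is stable. Section 2.2 shows that the full algorithm eventually behaves like the reduced one. In both sections the gain may be constant or random. The remaining sections draw the conclusions for the various choices of gain.

We write $Q$ and $Q_*$ for the transition kernels of the full and the reduced algorithm, and $\nu_n$ for the law of $R_n$. The norm of a signed measure is its total variation, so that
$$\|Q(r,.)-Q_*(r,.)\|\le2\operatorname{err}(r). \tag{2.1}$$

## 2.1 Equilibria of the reduced algorithm

We recall Foster's criterion (Brémaud, 1999). Consider an irreducible aperiodic chain on a countable set. Suppose that a non-negative function has finite expected increments, which are at most $-\varepsilon<0$ outside a finite set. Then the chain has a unique stationary distribution and converges to it in total variation from every state.

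Our Lyapunov function is $V(r):=\|\Pi r\|$.

**Lemma 2.1.** *There are $\gamma,\rho>0$ such that*
$$Q_*V-V\le\eta\big(-\gamma+(\gamma+B)\mathbf 1_{\{V<\rho\}}\big). \tag{2.2}$$
*For constant gain, the reduced algorithm has a unique stationary distribution $\pi_r$ on each grid $r+\eta\Lambda$, and $\|Q_*^k(r,.)-\pi_r\|\to0$ as $k\to\infty$.*

*Proof.* The function $Q_*V-V$ depends only on $\Pi r$ and is at most $\eta B$. Let $r_l\in L$ satisfy $\|r_l\|\to\infty$ and $r_l/\|r_l\|\to u$. Then $V(r_l+sz)-V(r_l)\to s\langle u,z\rangle$ for all $s$ and $z$. Also, $p^*_{r_l}(.|i)$ concentrates on the minimizers of $\langle u,c(i,.)\rangle$ in $O_i^*$. By dominated convergence, $(Q_*V-V)(r_l)\to\eta\chi(u)$. The function $\chi$ is continuous and negative on the unit sphere of $L$, so (2.2) follows by compactness.

Every element of $A\cap L$, including zero, occurs as an update with positive probability at every ranking. By lemma 1.1(i), the chain on $r+\eta\Lambda$ is irreducible and aperiodic, and Foster's criterion applies. □

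For any $Q_*$-invariant probability measure $\pi$ and any Lipschitz function $h$, we have
$$\int(Q_*h-h)\,d\pi=0. \tag{2.3}$$
This is clear for bounded $h$. In general, truncate $h$ at $\pm M$. The Lipschitz constant does not increase, so (H) and dominated convergence allow us to let $M\to\infty$.

## 2.2 Comparison with the reduced algorithm

Updates outside $L$ disturb the projection $\Pi R_n$, and without a margin there is no evident bound on how often they occur. We first show that the ranking does not travel at linear speed during any long time window, wherever that window lies.

**Lemma 2.2.** *As $k\to\infty$,*
$$\Delta(k):=\sup_{n\ge0}\frac{\mathrm E\|R_{n+k}-R_n\|}{k}\to0,\qquad\Theta(k):=\sup_{n\ge0}\frac1k\sum_{j=n}^{n+k-1}\mathrm E\operatorname{err}(R_j)\to0.$$

*Proof.* The variables $\xi_j:=\eta_jZ_j+\eta\nabla f(R_j)$ are martingale differences. We claim that, for each $\varepsilon>0$,
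$$\sup_{n\ge k}\mathrm P\Big(\Big\|\sum_{j=n-t}^{n-1}\xi_j\Big\|>\varepsilon\max\{t,k\}\ \text{for some }t\in\{1,\dots,n\}\Big)\overset{k\to\infty}\longrightarrow0. \tag{2.4}$$

Let $\xi_j'$ be $\eta_jZ_j\mathbf 1_{\{D_j\le M\}}$ minus its conditional mean given the past. Then $\|\xi'_j\|\le4\eta M$ and $\|\xi_j-\xi_j'\|\le2\eta U_j$, where
$$U_j:=D_j\mathbf 1_{\{D_j>M\}}+\mathrm E(D_0\mathbf 1_{\{D_0>M\}}). \tag{2.5}$$
Choose $M$ so that $2\eta\,\mathrm EU_0\le\varepsilon/4$. We bound the probability that either part of the sum exceeds $\frac\varepsilon2\max\{t,k\}$.

For the $\xi_j'$, Azuma's inequality in each coordinate gives the bound $2N\sum_{t\ge1}e^{-a\max\{t,k\}}$, with $a>0$ independent of $n$ and $k$. The $U_j$ are non-negative and i.i.d., so for the remainder we get the bound $\mathrm P(\sup_{t\ge k}\frac{2\eta}t\sum_{j<t}U_j>\varepsilon/2)$. Both bounds tend to zero, the second by the strong law of large numbers. This proves (2.4).

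Apply proposition A.1 to $F=\eta f$ and the path $r(s)=R_{\lfloor s\rfloor}$. For integer $t$, the defect of this path on $[n-t,n]$ is the sum in (2.4). For real $t$ it differs by at most $\eta B$ from the defect for $\lceil t\rceil$. It follows that $\|R_n-R_{n-k}\|/k\to0$ in probability, uniformly in $n\ge k$. These variables are bounded by $2\eta$ times averages of the $D_j$, so they are uniformly integrable. Thus $\Delta(k)\to0$.

Now take any $n_l$ and any $k_l\to\infty$, and form the averaged grammars
$$\bar p_l:=\frac1{k_l}\sum_{j=n_l}^{n_l+k_l-1}\mathrm E\,p_{R_j}.$$
They satisfy $\eta\|g(\bar p_l)\|\le\Delta(k_l)\to0$. By compactness and lemma 1.1(ii), $\operatorname{err}(\bar p_l)\to0$. Hence $\Theta(k)\to0$. □

**Lemma 2.3.** *The sequence $(\Pi R_n)$ is tight.*

*Proof.* As in (1.4), we have $QV\le Q_*V+2\eta\operatorname{err}$. Sum the expected increments of $V$ from time $n$ to time $n+k$ on the event $\{V(R_n)>M\}$. On this event, $V$ can fall below $\rho$ within $k$ steps only if $2\eta\sum_{j=n}^{n+k-1}D_j>M-\rho$. By (2.2),
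$$\gamma\,\mathrm P(V(R_n)>M)\le\frac{\Delta(k)}\eta+2\Theta(k)+(\gamma+B)\,\mathrm P\Big(2\eta\sum_{j<k}D_j>M-\rho\Big).$$
The right-hand side does not depend on $n$. It becomes small if we choose first $k$ and then $M$ large. □

To pass from averages over windows to single times, we use the Mineka coupling (see Lindvall, 1992).

**Lemma 2.4.** *As $n\to\infty$, we have $\mathrm E\operatorname{err}(R_n)\to0$ and $\|\nu_n-\nu_nQ_*\|\to0$.*

*Proof.* We may assume $A\ne\{0\}$. Then the probability $\theta(r)$ of a zero update at $r$ lies in $(0,1)$. Fix an attested pair $(i,o)$. Since
$$\theta(r)\ge p_{emp}(i,o)\,p_r(O_i^*|i)\,p_r^*(o|i),$$
the function $\theta$ is bounded away from zero on $W_M:=\{V\le M,\ \operatorname{err}\le\tilde p(i)/2\}$.

By lemma 2.2, $\liminf_n\mathrm E\operatorname{err}(R_n)=0$. So $W_M$ is visited infinitely often with probability at least
$$\limsup_n\mathrm P(R_n\in W_M)\ge1-\sup_n\mathrm P(V(R_n)>M).$$
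Let $(Y_l)$ be the jump chain, obtained from $(R_n)$ by deleting immediate repetitions. Letting $M\to\infty$ and using lemma 2.3, we obtain $\sum_l\theta(Y_l)=\infty$ almost surely.

Given $(Y_l)$, the holding times $T_l$ are independent and take the value $t\ge1$ with probability $(1-\theta)\theta^{t-1}$, where $\theta=\theta(Y_l)$. Construct a copy $(R'_n)$ with the same jump chain as follows. For each $t\ge1$, let $(T_l,T_l')$ take each of the values $(t,t+1)$ and $(t+1,t)$ with probability $\frac12(1-\theta)\theta^t$. Put the remaining mass on the diagonal so that both marginals are correct.

Then $T_l-T_l'$ equals $1$ and $-1$ with probability $\theta(Y_l)/2$ each, and is zero otherwise. The partial sums make infinitely many symmetric unit steps, so they reach $1$. From then on use equal holding times. Almost surely $R_{n+1}=R_n'$ for all large $n$, and hence $\|\nu_{n+1}-\nu_n\|\to0$.

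As $\operatorname{err}$ is bounded, it follows that $\limsup_n\mathrm E\operatorname{err}(R_n)\le\Theta(k)$ for every $k$. This gives the first assertion. The second follows from (2.1) and $\nu_{n+1}=\nu_nQ$. □

## 2.3 Constant step size and convergence to equilibria on grids

For constant gain, $\Pi R_n$ lies in $\Pi r_0+\eta\Lambda'$. This set is the union of $m$ translates of $\eta\Lambda$, each carrying its own equilibrium. The current translate is recorded by
$$J_n:=\eta^{-1}\Pi(R_n-r_0)+\Lambda\ \in\ \Lambda'/\Lambda.$$
For $a\in\Lambda'/\Lambda$, let $\Gamma_a$ be the law of $p_r^*$ when $r$ has the stationary distribution of the reduced algorithm on $\Pi r_0+\eta a$. We can now state the main result.

**Theorem 2.1 (Constant gain).** *Assume (H). For every constant gain $\eta>0$ and every $r_0\in\mathbb R^N$, the following hold as $n\to\infty$.*

(i) *The law of the ranking approaches a mixture of equilibria:*
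$$\sum_r\big|\mathrm P(R_n=r)-\mathrm E\,\pi_{R_n}(r)\big|\to0.$$

(ii) *The probability of generating a pair outside $G^*$ tends to zero, and $\mathrm E\,g(p_{R_n})\to0$.*

(iii) *For every continuous function $\phi$ on the space of grammars,*
$$\mathrm E\,\phi(p_{R_n})-\sum_{a\in\Lambda'/\Lambda}\mathrm P(J_n=a)\int\phi\,d\Gamma_a\to0.$$
*The grammars $p_{R_n}$ converge in distribution if and only if $J_n$ does. In particular, they converge if $m=1$.*

(iv) *If the data are regular, then the law of $R_n$ converges in total variation to the stationary distribution $\pi_{r_0}$. Otherwise $\|R_n\|\to\infty$ in probability.*

*Proof.* (i) By lemma 2.4, $\|\nu_n-\nu_nQ_*^k\|\to0$ for each $k$. Furthermore,
$$\|\nu_nQ_*^k-\mathrm E\,\pi_{R_n}\|\le\mathrm E\|Q_*^k(R_n,.)-\pi_{R_n}\|.$$
The reduced algorithm commutes with translations by $L^\perp$, so the integrand depends only on $\Pi R_n$. By lemma 2.3, up to an arbitrarily small probability, $\Pi R_n$ lies in a finite set which does not depend on $n$. By lemma 2.1, the right-hand side therefore tends to zero as $k\to\infty$, uniformly in $n$.

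(ii) The first assertion is contained in lemma 2.4. Applying (2.3) to the coordinate functions gives $\int\nabla f_*\,d\pi_r=0$. Since $\nabla f_*$ is bounded, the second assertion follows from (i), (1.3) and (1.4).

(iii) By (1.4) and lemma 2.4, we may replace $p_{R_n}$ by $p^*_{R_n}$. The displayed limit then follows from (i).

The map $r\mapsto p_r^*$ is injective on $L$, because the logarithms of probability ratios determine $\langle r,z\rangle$ for all $z\in A\cap L$. Hence the $\Gamma_a$ are mutually singular. The map from weight vectors to mixtures of the $\Gamma_a$ is thus a continuous injection of a compact simplex. So the mixtures converge exactly when their weights do.

(iv) For regular data we have $Q=Q_*$, and lemma 2.1 applies. Otherwise $\operatorname{err}$ is continuous and strictly positive on $\mathbb R^N$, while $\mathrm E\operatorname{err}(R_n)\to0$. □

The moment hypothesis cannot be dropped, even for regular data.

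**Example 1.** Let $N=1$ and $I=\mathbb N$. Input $i$ has two candidates, with $0$ and $i$ violations. Both are attested for $i=1$, and only the first for $i\ge2$. These data are regular, and $D(i)=i$.

Take any $\tilde p$ for which (H) fails. With constant gain, the chain is irreducible on $r_0+\eta\mathbb Z$ and can descend only in steps of size $\eta$. From a state $r\le0$ it jumps up by $\eta i$ with probability at least $\tilde p(i)/2$, for each $i\ge2$. Its mean return time is therefore infinite, and it has no stationary distribution. ◊

## 2.4 Grammars which do not converge

The criterion in theorem 2.1(iii) can fail for a very small generator.

**Example 2.** Consider the following data.

| | $c_1$ | $c_2$ | $p_{emp}$ |
|---|---|---|---|
| $(i_1,o_1)$ | $*$ | | $1/4$ |
| $(i_1,o_2)$ | | $*$ | $1/4$ |
| $(i_2,o_3)$ | | | $1/2$ |
| $(i_2,o_4)$ | $*$ | | $0$ |

The non-zero updates are $\pm(1,-1)$ and $(1,0)$. Hence $\Lambda=\mathbb Z(1,-1)$, $\Lambda'=\frac12\Lambda$ and $m=2$. Let $S_n$ count how often the learner has generated $o_4$ before time $n$. Then $J_n$ is the parity of $S_n$. ◊

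The process $S_n$ resembles the approximate counter of Morris (1978), whose distribution oscillates periodically in $\ln n$ (Flajolet, 1985). Here the oscillation is transmitted to the variation between $o_1$ and $o_2$.

**Theorem 2.2 (Non-convergence).** *In example 2, the grammars $p_{R_n}$ fail to converge in distribution for every constant gain $\eta>0$ and every $r_0\in\mathbb R^2$.*

*Proof.* By theorem 2.1(iii), we must show that $\mathrm P(S_n\text{ even})$ has no limit.

*Step 1: the averaged rates.* Let $x_n$ be the first coordinate of $R_n$ minus the second. The sum of the coordinates is $s_0+\eta S_n$, where $s_0$ is its initial value. From $(x,j)$, the process $(x_n,S_n)$ moves to $(x\pm2\eta,j)$ with probability $\frac14(1+e^{\pm x})^{-1}$. It moves to $(x+\eta,j+1)$ with probability
$$h(x,j):=\tfrac12\big(1+e^{(s_0+\eta j+x)/2}\big)^{-1},$$
and otherwise stays put.

For $j\in\mathbb Z$, let $\mathcal X_j:=x_0+\eta j+2\eta\mathbb Z$ and $\vartheta_j:=\sum_{x\in\mathcal X_j}e^{-x^2/(4\eta)}$. Note that $\vartheta_{j+2}=\vartheta_j$. By detailed balance, the equilibrium of the reduced algorithm on $\mathcal X_j$ is
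$$\mu_j(x)=\frac{\cosh(x/2)\,e^{-x^2/(4\eta)}}{e^{\eta/4}\vartheta_{j+1}},$$
where the denominator is found by completing the square. Since $\cosh(x/2)>1$ for $x\neq0$, we get $\vartheta_j<e^{\eta/4}\vartheta_{j+1}$ for all $j$. Completing the square again,
$$\lambda_j:=\sum_{x\in\mathcal X_j}\tfrac12e^{-(s_0+\eta j+x)/2}\mu_j(x)=\frac{1+e^\eta}{4e^{\eta/4}}\,e^{-(s_0+\eta j)/2}\,\frac{\vartheta_j}{\vartheta_{j+1}}.$$
Therefore
$$\lambda_{j+2}=e^{-\eta}\lambda_j,\qquad\frac{\lambda_{j+1}}{\lambda_j}=e^{-\eta/2}\Big(\frac{\vartheta_{j+1}}{\vartheta_{j+2}}\Big)^2<1. \tag{2.6}$$

The transition probabilities give $\mathrm E(e^{-x_{n+1}}|R_n)\le\alpha e^{-x_n}+C$ for some $\alpha<1$ and $C<\infty$. Indeed, as $x\to-\infty$, the probability of the step $+2\eta$ tends to $1/4$, and that of the only downward step tends to zero. Hence the variables $e^{-x_n/2}$ are uniformly integrable.

*Step 2: the counter at a geometric time.* Fix $\sigma>0$. For $k\in\mathbb N$, let $\tau=\tau_k$ be independent of the algorithm, with $\mathrm P(\tau=n)=(1-\beta)\beta^n$ for $n\ge0$ and $\beta=(1+\sigma e^{-\eta k})^{-1}$. Decomposing according to the time of the jump from $j\ge0$ to $j+1$ gives
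$$\sigma\,\mathrm P(S_\tau>j)=e^{\eta k}\,\mathrm E\big(h(x_\tau,j)\mathbf 1_{\{S_\tau=j\}}\big). \tag{2.7}$$

Fix $l\in\mathbb Z$ and let $k\to\infty$, so that $\tau\to\infty$ in probability. The functions $e^{\eta k}h(x,2k+l)$ increase to $\frac12e^{-(s_0+\eta l+x)/2}$. By theorem 2.1(i) and uniform integrability, the right-hand side of (2.7) for $j=2k+l$ is $\lambda_l\,\mathrm P(S_\tau=2k+l)+o(1)$.

Take any subsequence along which all the limits $v_l:=\lim\mathrm P(S_\tau\ge2k+l)$ exist. Then $\sigma v_{l+1}=\lambda_l(v_l-v_{l+1})$.

For $x\le M$ and $j\ge0$, we have $h(x,j)\ge e^{-\eta j/2}/C_M$ with a finite constant $C_M$. By (2.7), $\mathrm P(S_\tau=j,\ x_\tau\le M)\le C_M\sigma e^{\eta j/2-\eta k}$. Summing over $j<2k+l$ yields
$$1-v_l\le\sup_n\mathrm P(x_n>M)+C'_M\,\sigma e^{\eta l/2}.$$
By lemma 2.3, $v_l\to1$ as $l\to-\infty$. Consequently
$$v_l=\varphi_l(\sigma):=\prod_{j<l}(1+\sigma/\lambda_j)^{-1},$$
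whatever the subsequence. These numbers tend to zero as $l\to\infty$. So $S_\tau-2k$ converges in distribution on $\mathbb Z$, and
$$\mathrm P(S_\tau\text{ even})\to\Phi(\sigma):=\sum_{l\text{ even}}\big(\varphi_l(\sigma)-\varphi_{l+1}(\sigma)\big).$$
If $\mathrm P(S_n\text{ even})$ had a limit, $\Phi$ would be constant on $(0,\infty)$.

*Step 3: $\Phi$ is not constant.* We have $\varphi_l-\varphi_{l+1}=\sigma\varphi_{l+1}/\lambda_l$. By (2.6), the series for $\Phi$ converges locally uniformly on the connected open set $\mathbb C\setminus(\{0\}\cup\{-\lambda_j\mid j\in\mathbb Z\})$. Near $-\lambda_0$ it is the sum of a holomorphic function and $\sum_{l\ge1}(-1)^l\varphi_l$. Hence
$$\lim_{\sigma\to-\lambda_0}\Big(1+\frac\sigma{\lambda_0}\Big)\Phi(\sigma)=-\varphi_0(-\lambda_0)\sum_{l\ge1}\prod_{j=1}^{l-1}\Big(\frac{\lambda_0}{\lambda_j}-1\Big)^{-1}.$$
The sequence $(\lambda_j)$ is strictly decreasing, so $\varphi_0(-\lambda_0)$ and all terms of the sum are positive. Thus $\Phi$ has a pole at $-\lambda_0$. By the identity theorem it is not constant on $(0,\infty)$. □

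## 2.5 Random step size and convergence in distribution

Random gains remove the grids, and with them the obstruction. We use the fact that a Markov kernel which is irreducible with respect to a non-zero measure has at most one invariant probability measure (Meyn and Tweedie, 1993, chapter 10).

**Theorem 2.3 (Random gain).** *Assume (H), and let the gain be random with arbitrary $\eta>0$. Then $\Pi R_n$ and $p_{R_n}$ converge in distribution, and the limits do not depend on $r_0$.*

*Proof.* Regard $Q_*$ as a kernel on $L$. It preserves bounded continuous functions. By lemmas 2.3 and 2.4, the laws of $\Pi R_n$ are tight and all their limit points are $Q_*$-invariant. If $L\neq\{0\}$, it remains to check irreducibility with respect to Lebesgue measure on $L$.

Choose $z_1,\dots,z_q\in A\cap L$ which positively span $L$. Since $-\sum_jz_j$ is a non-negative combination of them, the map $s\mapsto\sum_js_jz_j$ sends $(0,\infty)^q$ onto $L$. Let $r\in L$, and let $S\subseteq L$ have positive measure. By Fubini's theorem, the preimage of $S-r$ has positive measure in the cube $(0,2\eta t)^q$ for some $t\in\mathbb N$.

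The sums of $q$ consecutive blocks of $t$ gains have a positive joint density on this cube. Given the gains, there is positive probability that, for every $j$, all updates in block $j$ equal $z_j$. Hence $Q_*^{qt}(r,S)>0$.

So $\Pi R_n$ converges in distribution to the unique invariant law. The assertion about $p_{R_n}$ follows from (1.4), lemma 2.4 and the continuity of $r\mapsto p^*_r$. □

## 2.6 Small step size

Fischer (2005, proposition 2.4) locates the ranking near the optimum for regular data during time windows of finite length. The following estimate needs no regularity and applies at each sufficiently late time. Set
$$\omega(\eta):=\sum_i\tilde p(i)\min\{2\eta D(i)^2,\,4D(i)\}.$$
By (H), $\omega(\eta)\to0$ as $\eta\to0$.

**Theorem 2.4 (Small gain).** *Assume (H), and let the gain be constant or random. For each $\varepsilon>0$ there is $C_\varepsilon$, independent of $\eta$ and $r_0$, such that*
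$$\limsup_{n\to\infty}\mathrm P(\|\Pi R_n-\hat r\|\ge\varepsilon)\le C_\varepsilon\,\omega(\eta).$$
*Moreover, $\sup_{r_0}\limsup_n\mathrm E\,d(p_{R_n},\hat p)\to0$ as $\eta\to0$.*

*Proof.* On $L$, let $h(r):=(1+\|r-\hat r\|^2)^{1/2}$. Its gradient and Hessian have norm at most one. Taylor's formula gives
$$Q_*h-h\le-\eta\langle\nabla h,\nabla f_*\rangle+\eta\,\omega(\eta).$$
By (2.3), every $Q_*$-invariant probability measure $\pi$ on $L$ satisfies $\int\langle\nabla h,\nabla f_*\rangle\,d\pi\le\omega(\eta)$. The integrand is non-negative. By (1.6), it is at least $\kappa_\varepsilon\varepsilon(1+\varepsilon^2)^{-1/2}$ where $\|r-\hat r\|\ge\varepsilon$.

The first assertion now follows from theorem 2.1(i) or theorem 2.3, respectively. The second follows from the first, (1.4) and lemma 2.4. □

## 2.7 Decreasing step size

Proposition A.1 also applies to gains tending to zero. The noise estimate in the next proof is of a standard kind (cf. Benaïm, 1999). The usual assumption that the iterates stay bounded is not available here.

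**Theorem 2.5 (Decreasing gain).** *Assume (H). Let the gains $\eta_n>0$ be deterministic with $\sum_n\eta_n=\infty$. Suppose that either*

(a) *$\eta_n=O(1/n)$, or*

(b) *$D$ is bounded and $\eta_n\ln n\to0$.*

*Then $\Pi R_n\to\hat r$ and $p_{R_n}\to\hat p$ almost surely.*

*Proof.* Put $t_n:=\sum_{j<n}\eta_j$ and $r(s):=R_n$ for $t_n\le s<t_{n+1}$. With $F=f$, the defect of this path on $[t_n,t_l]$ is $\sum_{j=n}^{l-1}\eta_j(Z_j+\nabla f(R_j))$. We first show that almost surely these defects tend to zero as $n\to\infty$, uniformly over all $l\geq n$ with $t_l-t_n\le2$.

Split the terms at level $M$ as in lemma 2.2. By the maximal form of Azuma's inequality, the bounded part exceeds $\varepsilon$ with probability at most $2N\exp(-a/\sup_{j\ge n}\eta_j)$, where $a>0$ does not depend on $n$. This is summable in $n$, and the Borel-Cantelli lemma settles case (b).

In case (a), the remainder is bounded by $\sum_{j=n}^{l-1}\eta_jU_j$, with $U_j$ from (2.5). Almost surely $U_j\le j$ for all large $j$. Also $\sum_j\eta_j^2\,\mathrm E(U_j^2\mathbf 1_{\{U_j\le j\}})<\infty$, so the series of the centred variables $\eta_jU_j\mathbf 1_{\{U_j\le j\}}$ converges almost surely. The upper limit of the remainder is therefore at most $2\,\mathrm EU_0$, which tends to zero as $M\to\infty$.

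Fix a realization for which the defects tend to zero. For each $\varepsilon>0$ there is $C$ such that the defect on any interval of length $t$ has norm at most $C+\varepsilon t/2$. Proposition A.1 yields
$$\sup_{n\in\mathbb N_0}\|r(n+k)-r(n)\|=o(k)\qquad\text{as }k\to\infty.$$

Let $s_l\to\infty$ be times along which $\|\nabla f(r(s))\|$ approaches its upper limit $\zeta$, and put $n_l:=\lfloor s_l\rfloor$. Fix $k$. By lemma A.1, the gradient flow started at $r(n_l-k)$ at time $n_l-k$ stays within $o(1)$ of the path up to time $n_l+1$. Since $\nabla f$ is uniformly continuous, the speed of this flow at time $s_l$ is $\zeta+o(1)$. At earlier times it is no smaller. Hence
$$k\zeta^2\le\liminf_{l}\big(f(r(n_l-k))-f(r(n_l))\big)\le B\sup_n\|r(n+k)-r(n)\|.$$
Letting $k\to\infty$ gives $\zeta=0$, that is, $g(p_{R_n})\to0$.

By compactness and lemma 1.1(ii), $\operatorname{err}(R_n)\to0$. Both assertions now follow from (1.4) and (1.6). □

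# Chapter 3. Interpretation of the results

## 3.1 Categorical and variable patterns

Under (H), the learner separates the categorical part of a language from its variable part without being told which is which. For any constant gain, the candidates excluded by the maximum entropy grammar $\hat p$ lose their probability. Averaged over a population of learners, the numbers of violations become exactly right, however large the gain.

What may fail to settle is the distribution of individual grammars. Ever rarer errors on the categorical part can shift the grid on which the variable part is learned. Theorem 2.1 shows that this is the only obstacle to convergence, and theorem 2.2 shows that it occurs. Its effect is small for small gain, and it disappears if the gain is randomized. It is also absent for regular data and when $L=\{0\}$, since $m=1$ in both cases.

## 3.2 Limitations and open questions

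We have obtained no rate of convergence in $n$, because proposition A.1 is proved by compactness. When $m>1$, we do not have a test for the convergence of $J_n$ in terms of the data alone. Infinite candidate sets require a modified algorithm (Fischer, 2005, section 3.2.2) and are not covered.

# Appendix A. Perturbed gradient flows of convex functions

Let $F\colon\mathbb R^N\to\mathbb R$ be convex and continuously differentiable. In this appendix, $B$ denotes any finite bound on $\|\nabla F\|$.

Solutions of $\dot x=-\nabla F(x)$ exist for all positive times, and along them $\frac d{ds}F(x)=-\|\dot x\|^2$. Since $\nabla F$ is monotone, the distance between two solutions does not increase. Comparing a solution with its own time shifts shows that its speed does not increase either.

The *defect* of a locally bounded measurable path $r$ on $[s,t]$ is
$$\operatorname{def}(s,t):=r(t)-r(s)+\int_s^t\nabla F(r(v))\,dv.$$
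It is additive over adjacent intervals.

**Lemma A.1.** *Suppose $\|\operatorname{def}(s_0,s)\|\le\alpha$ for all $s\in[s_0,s_0+T]$. Then the solution $x$ with $x(s_0)=r(s_0)$ satisfies $\|x-r\|\le\alpha+2\sqrt{B\alpha T}$ on this interval.*

*Proof.* Let $w(s):=r(s_0)-\int_{s_0}^s\nabla F(r(v))\,dv$, so that $\|w-r\|\le\alpha$. By monotonicity, almost everywhere,
$$\tfrac d{ds}\|x-w\|^2=-2\langle\nabla F(x)-\nabla F(r),x-w\rangle\le-2\langle\nabla F(x)-\nabla F(r),r-w\rangle\le4B\alpha.$$
Integration gives the claim. □

The next result allows a defect of fixed relative size on every time scale, although the number of scales is unbounded. Its proof looks backwards from the final time, as do Shamir and Zhang (2013). The combination of extremal passage times with an angle count is related to the argument of Beretta et al. (2026) for the deterministic subgradient method. They use levels of the objective, whereas we use levels of its average rate of decrease.

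**Proposition A.1.** *Suppose that $\liminf_{\|r\|\to\infty}F(r)/\|r\|\ge0$. Fix $r_0\in\mathbb R^N$ and $\delta>0$. Then there are $\varepsilon>0$ and $k_0$ with the following property. If $n\ge k\ge k_0$ are integers and a path on $[0,n]$ with $r(0)=r_0$ satisfies*
$$\|\operatorname{def}(n-t,n)\|\le\varepsilon\max\{t,k\}\qquad\text{for all }t\in[0,n],$$
*then $\|r(n)-r(n-k)\|\le\delta k$.*

*Proof.* Suppose not. Then there is a sequence of counterexamples with $\varepsilon\to0$ and $k\to\infty$. All limits below refer to this sequence, whose index we suppress. Put
$$y(t):=r(n-t),\qquad b(t):=\frac{F(y(t))-F(y(0))}t.$$
For $k\le t\le n$ we have $\|y(t)-y(0)\|\le(B+\varepsilon)t$.

*Step 1: $b$ is almost non-decreasing.* For $k\le t\le n$, let $x_t$ be the solution with $x_t(0)=y(t)$. Lemma A.1 with $\alpha=2\varepsilon t$ gives
$$\|x_t(s)-y(t-s)\|\le\varepsilon't\quad\text{for }0\le s\le t,\qquad\varepsilon':=2\varepsilon+2\sqrt{2B\varepsilon}\to0. \tag{A.1}$$
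Thus $s\,b(s)$ differs from $\int_{t-s}^t\|\dot x_t\|^2$ by at most $2B\varepsilon't$. As the speed does not increase,
$$b(s)\le b(t)+4B\varepsilon'\,t/s\qquad\text{for }k\le s\le t\le n. \tag{A.2}$$
Since $\|y(k)-y(0)\|>\delta k$, the Cauchy-Schwarz inequality applied to $\dot x_k$ gives $\liminf b(k)\ge\delta^2$. On the other hand, $y(n)=r_0$ and $\|y(0)\|=O(n)$. So the growth hypothesis gives $\limsup b(n)\le0$.

*Step 2: separated scales.* For fixed $\sigma\in(0,\delta)$, let $t_\sigma$ be the largest integer $t\in[k,n]$ with $b(t)\ge\sigma^2$. It exists from some point of the sequence on.

Applying (A.2) to $(t_\sigma,n)$ shows that $n/t_\sigma\to\infty$. Hence eventually $2t_\sigma\le n$ and $b(2t_\sigma)<\sigma^2$. Applying (A.2) to $(t_\sigma,2t_\sigma)$ now shows that $b(t_\sigma)\to\sigma^2$. If $\sigma'<\sigma$, then $t_{\sigma'}\ge t_\sigma$, and a third application of (A.2) gives $t_{\sigma'}/t_\sigma\to\infty$.

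*Step 3: a direction for each scale.* Write $t=t_\sigma$ and $x=x_{2t}$, and set
$$z_\sigma:=x(t),\qquad a_\sigma:=\nabla F(z_\sigma),\qquad u_\sigma:=\frac{y(t)-y(0)}t.$$
By (A.1), $u_\sigma=(x(t)-x(2t))/t+o(1)$. The speed of $x$ is at least $\|a_\sigma\|$ before time $t$ and at most $\|a_\sigma\|$ afterwards. Hence $\|u_\sigma\|\le\|a_\sigma\|+o(1)$, and
$$\|a_\sigma\|^2\le\frac{F(x(0))-F(x(t))}t=2b(2t)-b(t)+o(1)\le\sigma^2+o(1).$$
By convexity,
$$\langle a_\sigma,u_\sigma\rangle\ge\frac{F(x(t))-F(x(2t))}t+o(1)=\sigma^2+o(1).$$
Together these inequalities give $a_\sigma-u_\sigma\to0$ and $\|u_\sigma\|\to\sigma$.

Pass to a diagonal subsequence such that, for each $\sigma\in\{2^{-l}\delta\mid l\in\mathbb N\}$, both $a_\sigma$ and $u_\sigma$ converge to $\sigma w_\sigma$, where $w_\sigma$ is a unit vector.

*Step 4: the directions are far apart.* Let $\sigma'<\sigma$ be two of these values. Convexity gives
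$$F(y(t_{\sigma'}))\ge F(z_\sigma)+\langle a_\sigma,\,y(t_{\sigma'})-z_\sigma\rangle.$$
We have $\|z_\sigma-y(0)\|=O(t_\sigma)=o(t_{\sigma'})$. Subtracting $F(y(0))$ and dividing by $t_{\sigma'}$ therefore yields
$$b(t_{\sigma'})\ge\langle a_\sigma,u_{\sigma'}\rangle+o(1).$$
In the limit, $\langle w_\sigma,w_{\sigma'}\rangle\le\sigma'/\sigma\le\frac12$. We have obtained infinitely many unit vectors in $\mathbb R^N$ at mutual distance at least one, which is impossible. □
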